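\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Fm}{\mathscr{F}}
\newcommand{\Sm}{\mathscr{S}}
\newcommand{\Erg}{\mathscr{E}}
\newcommand{\Mix}{\mathscr{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

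\begin{document}

\title[Harmonic principal components from one ergodic path]{Harmonic principal component analysis from one path of an ergodic time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\dedicatory{{\upshape }}

\begin{abstract}
We determine how well the optimal dimension reduction of a Hilbert-valued time series can be estimated if the series is only assumed to be strictly stationary and ergodic with finite variance. The dimension of a filter is its rank averaged over the frequencies. For positive integers $p$ and $2r$, we compare an estimated filter of dimension $rp$ with the best filter of dimension $p$, and prove that the asymptotic minimax excess of the reconstruction error is exactly $1/(4r)$ times the variance. The upper bound allows long memory, jumps and singular continuous spectrum. It follows from a more general oracle inequality, whose proof rests on an inequality for matrix-valued martingales. The lower bound holds already for bounded series that are mixing of all orders and have summable autocovariances. On this class, the usual plug-in method can lose almost all of the variance, even if one component suffices to retain almost all of it.

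\smallskip\noindent
{\itshape Keywords:} Functional time series, spectral analysis, dimension reduction, ergodic processes

\smallskip\noindent
{\itshape 2020 Mathematics Subject Classification.} Primary: 62M15; Secondary: 60G10, 62H25, 60G42.
\end{abstract}

\maketitle

\section{Introduction}

Most statistical work with a time series of curves begins by replacing each curve with a few numbers. If the curves are serially dependent, the best linear way to do so is found in the frequency domain: at each frequency, one keeps the leading eigenfunctions of the spectrum. For vector series this is due to \citet{Br81}. It was carried over to series with values in a Hilbert space by \citet{PT13b} and \citet{HKH15}, under conditions that provide a spectral density operator.

\Citet{vDE20} showed that the population theory needs much less. Their version of Herglotz's theorem attaches an operator-valued spectral measure to every weakly stationary series $X$. They deduced a Cram\'er representation $X_t=\int e^{\im t\omega}dZ_\omega$, and solved the problem
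\begin{equation}\label{eq:problem}
\text{minimize}\quad \E\Big\|X_t-\int_{-\pi}^{\pi}e^{\im t\omega}A_\omega\,dZ_\omega\Big\|^2
\quad\text{subject to}\quad \rank A_\omega\le p(\omega)
\end{equation}
for spectral measures that consist of a density and finitely many jumps. \citet{DR23} removed this last restriction. The motivation of van Delft and Eichler was statistical. They had in mind seasonal and strongly dependent data, and they asked under which conditions a frequency domain analysis of such data is possible.

For data, the solution of \eqref{eq:problem} has to be estimated, and here the available theory requires far more than stationarity. Estimators of the spectral density operator have been shown to be consistent under cumulant conditions \citep{PT13a,KSH23}, under $m$-approximability \citep{HKH15} and under summable physical dependence coefficients \citep{vD20}. \citet{WH26} estimate dynamic principal components in factor models with long memory, and \citet{CH17} obtain the limit law of the discrete Fourier transform at almost every frequency for purely non-deterministic series. In all these settings a spectral density exists. The statistical counterpart of the generality of Herglotz's theorem is to assume ergodicity alone. Each autocovariance operator can then be estimated, but at an unknown speed, and the data do not reveal which bandwidth can be trusted. Nonparametric estimation often breaks down under this assumption \citep{OW90,AN98,No99}, unless one has prior bounds on the target \citep{NMK98}.

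In this article we show that dimension reduction does not break down, and we compute what it costs. We measure errors as fractions of the variance, and the dimension of a filter by its average rank $\frac1{2\pi}\int\rank A_\omega\,d\omega$. Let $e_p(X)$ be the least error in dimension $p$. Let $\psi$ be a positive non-decreasing function on $[0,1]$ with Lipschitz constant $L$, and put $J=\int_0^1dx/\psi(x)$. We construct estimated filters whose error, for every strictly stationary ergodic series with finite variance, is almost surely at most
\[
e_p(X)+\psi\big(e_p(X)\big)+o(1).
\]
Any dimension above $(1+L)^2pJ/4$ suffices for this (Theorem \ref{thm:upper}). For $p\in\N$, no dimension below $pJ/4-p/2$ does (Theorem \ref{thm:lower}). In particular, the minimax excess of an estimated filter of dimension $rp$ over $e_p(X)$ equals
\[
\frac1{4r}\qquad\text{whenever } p,\,2r\in\N .
\]
Thus the price of assuming only ergodicity is a quarter of the variance at equal dimensions, and additional components reduce it in inverse proportion. If $e_p(X)$ decays polynomially with an exponent known only to lie in a given interval, the price is a logarithmic factor in the dimension. The classical method has no such guarantee. Every procedure that is asymptotically optimal under geometric $\beta$-mixing fails almost completely for some mixing series (Proposition \ref{prop:plugin}).

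Our procedure does not select a bandwidth. The averages of the periodogram over dyadic arcs form a matrix-valued martingale, and we look for one filter that is nearly optimal for all its terms. The main step is to show that such a filter exists in the stated dimension.

The article is organized as follows. Section \ref{sec:prelim} fixes the notation and formulates the estimation problem. Section \ref{sec:upper} contains the martingale inequality and the procedure. In Section \ref{sec:lower} we prove the lower bounds and collect the minimax results. The least favourable series are constructed in the Appendix.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Operator-valued functions}

Throughout, $H$ is a complex separable Hilbert space of infinite dimension, and $x\otimes y=\langle\cdot,y\rangle x$. We write $S_1$ for the trace class and $S_1^+$ for its non-negative cone. Projections are orthogonal, and $\Pi\vee\Pi'$ is the projection onto the sum of the ranges of two finite rank projections. For $G\in S_1^+$ and $c>0$, the operators $G\wedge c$, $(G-c)_+$ and $\one\{G>c\}$ are defined by functional calculus. Computing in an eigenbasis of $G$, we find
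\begin{equation}\label{eq:var}
\tr(G\wedge c)=\min_{Y\in S_1,\ 0\le Y\le I}\big\{c\tr Y+\tr((I-Y)G)\big\},
\end{equation}
with the minimum attained at $Y=\one\{G>c\}$. Hence $G\mapsto\tr(G\wedge c)$ is $1$-Lipschitz in trace norm. It is also subadditive, as one sees by inserting $Y=\one\{G>c\}\vee\one\{G'>c\}$ into the formula for $G+G'$. Since a compression does not increase the ordered eigenvalues,
\begin{equation}\label{eq:compress}
\tr((qGq)\wedge c)\le\tr(G\wedge c)\qquad\text{for every projection }q.
\end{equation}

Let $\lambda$ be the uniform probability measure on $\T=\mathbb{R}/2\pi\Z$. For $g:\T\to S_1$ we put
\[
\tau(g)=\int\tr g\,d\lambda,\qquad \|g\|_1=\int\|g\|_{S_1}\,d\lambda .
\]
For integrable $g\ge0$ and $\rho>0$, let
\[
T_\rho(g)=\sup_{c>0}\{\tau(g\wedge c)-c\rho\}\in[0,\tau(g)].
\]
This functional is $1$-Lipschitz for $\|\cdot\|_1$. If $g,g'\ge0$ and $\tau(g+g')\le1$, only $c\le1/\rho$ matters in the supremum for $g+g'$, and subadditivity gives
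\begin{equation}\label{eq:Tsub}
T_\rho(g+g')\le T_\rho(g)+\tau(g'\wedge\rho^{-1}).
\end{equation}

Given an origin $\omega_0\in\T$, let $\D_k$ be the partition of $\T$ into $2^k$ equal half-open arcs starting at $\omega_0$. A \emph{$\D_k$-step function} is a function that is constant on these arcs. For an $S_1$-valued measure $\mathscr{G}$, we denote by $[\mathscr{G}]_k$ the step function with value $\mathscr{G}(U)/\lambda(U)$ on $U\in\D_k$. For a function $g$ we put $[g]_k=[g\,d\lambda]_k$.

\subsection{Functional time series}

Let $\Erg$ be the class of centred, strictly stationary and ergodic $H$-valued series $X=\{X_t:t\in\Z\}$ with $0<\E\|X_0\|^2<\infty$. We normalize the autocovariance operators by the variance. By the functional Herglotz theorem \citep{vDE20}, there is a unique $S_1^+$-valued measure $\Fm$ on $\T$ such that
\[
\C_h:=\frac{\E(X_h\otimes X_0)}{\E\|X_0\|^2}=\int e^{\im h\omega}\,d\Fm(\omega),\qquad h\in\Z .
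\]
It has an $S_1^+$-valued density $\Phi$ with respect to the probability measure $\mu=\tr\Fm$ \citep{DR23}. We write $d\Fm=f\,d\lambda+d\Sm$ for the Lebesgue decomposition, where $\Sm$ is singular, and use the notation $f_X$ if the series has to be specified.

The normalized periodogram defines the measure
\[
d\hat\Fm_n=\frac{D_n\otimes D_n}{\sum_{t=1}^n\|X_t\|^2}\,d\lambda,\qquad D_n(\omega)=\sum_{t=1}^nX_te^{-\im t\omega},
\]
whose total trace is one. The denominator is almost surely positive for large $n$. Our upper bounds use ergodicity only through the next lemma.

\begin{lemma}\label{lem:arcs}
Let $X\in\Erg$. Almost surely, $\hat\Fm_n(U)\to\Fm(U)$ in trace norm for all arcs $U$ whose endpoints are not atoms of $\mu$.
\end{lemma}

\begin{proof}
By the ergodic theorem in the separable Banach space $S_1$, almost surely $\int e^{\im h\omega}d\hat\Fm_n\to\C_h$ for all $h$. Uniform approximation gives $\int\chi\,d\hat\Fm_n\to\int\chi\,d\Fm$ for all continuous $\chi$. Take continuous $\chi_-\le\one_U\le\chi_+$. The operator $\hat\Fm_n(U)-\int\chi_-d\hat\Fm_n$ is non-negative, so its trace norm is at most $\tr\int(\chi_+-\chi_-)\,d\hat\Fm_n$. The same holds for $\Fm$, and $\int(\chi_+-\chi_-)\,d\mu$ can be made arbitrarily small.
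\end{proof}

\subsection{Filters and procedures}

A \emph{filter} is a bounded Borel map $A$ from $\T$ to the finite rank operators on $H$. Its \emph{dimension} is $\dim A=\int\rank A_\omega\,d\lambda$. By the isometry of the Cram\'er representation \citep{vDE20,DR23}, the error in \eqref{eq:problem}, divided by the variance, is
\[
R_X(A)=\int\tr\big((I-A)\Phi(I-A)^*\big)\,d\mu .
\]
For $\rho>0$ and $p\in\N$ we consider the benchmarks
\[
e_\rho(X)=\inf_{\dim A\le\rho}R_X(A),\qquad
\bar e_p(X)=\inf_{\sup_\omega\rank A_\omega\le p}R_X(A).
\]
The second is the error of $p$ harmonic principal components. The first also optimizes over the rank function in \eqref{eq:problem}, so that $e_p\le\bar e_p$.

Let $\Pi_\omega$ project onto the range of $A_\omega$. Then $\dim A=\tau(\Pi)$. Moreover $(I-\Pi)(I-A)=I-\Pi$, and therefore
\begin{equation}\label{eq:range}
R_X(A)\wedge1\ge R_X(\Pi)=\tau((I-\Pi)f)+\int\tr((I-\Pi)\,d\Sm).
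\end{equation}
Together with \eqref{eq:var}, this shows that
\begin{equation}\label{eq:eT}
e_\rho(X)\ge T_\rho(f).
\end{equation}

\begin{remark}[Meaning of the dimension]
Group the observations into consecutive blocks of length $m$. On the series of blocks, $A$ acts as a filter whose value at $\omega$ is unitarily equivalent to $\bigoplus_{j=1}^mA_{(\omega+2\pi j)/m}$. If $A$ is piecewise constant, as our estimated filters will be, this operator has rank $m\dim A+O(1)$. Hence $\dim A$ is the number of scores that must be stored per unit of time.
\end{remark}

\begin{definition}
A \emph{procedure of dimension $d$} is a sequence of filters $\hat A_n$ with $\dim\hat A_n\le d$, where $\hat A_n$ is a jointly measurable function of $\omega$, of $X_1,\dots,X_n$, and of an auxiliary random variable independent of $X$. Its \emph{asymptotic risk} is
\[
\Risk(X)=\limsup_{n\to\infty}\E\big[R_X(\hat A_n)\wedge1\big].
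\]
\end{definition}

The random variable $R_X(\hat A_n)$ is the error of the fitted filter on an independent copy of the series. The truncation at one, which is the error of the zero filter, has no effect on our procedures and strengthens the lower bounds.

\section{An oracle inequality for ergodic time series}\label{sec:upper}

In this section $\rho>0$, and $\psi:[0,1]\to(0,\infty)$ is non-decreasing with Lipschitz constant $L\ge0$. We put
\[
\phi(x)=x+\psi(x),\qquad J=\int_0^1\frac{dx}{\psi(x)},\qquad d_0=\frac{(1+L)^2}{4}\,\rho J .
\]

\subsection{An inequality for matrix-valued martingales}

The leading eigenspaces of a martingale may change at every step. The next theorem shows that one contraction nevertheless serves all steps. Its average trace depends neither on their number nor on the size of the matrices. The proof follows a decreasing auxiliary function along the martingale, in the spirit of \citet{Bu84}.

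\begin{theorem}\label{thm:mart}
Let $g_K$ be a $\D_K$-step function whose values are non-negative operators on a finite dimensional Hilbert space. Assume $\tau(g_K)=1$ and put $g_k=[g_K]_k$. Then there is a $\D_K$-step function $Y$ with $0\le Y\le I$ such that $\tau(Y)\le d_0$ and
\begin{equation}\label{eq:mart}
\tau((I-Y)g_k)\le\phi(T_\rho(g_k)),\qquad k=0,\dots,K .
\end{equation}
\end{theorem}

\begin{proof}
The step functions with $0\le Y\le I$ form a compact convex set, and $Y=I$ satisfies \eqref{eq:mart}. Introduce multipliers $w_k\ge0$ for the constraints. By the minimax theorem and \eqref{eq:var}, the least value of $\tau(Y)$ under \eqref{eq:mart} is the supremum over $w$ of
\begin{equation}\label{eq:dual}
\tau\Big(\Big(\sum_{k=0}^Kw_kg_k\Big)\wedge1\Big)-\sum_{k=0}^Kw_k\,\phi(T_\rho(g_k)).
\end{equation}
We have to bound \eqref{eq:dual} by $d_0$. It is continuous in $w$, so we may assume that all $w_k$ are positive. After multiplying $w$ by a factor close to one, we may also assume that $1$ is not an eigenvalue of any value of the partial sums $\sum_{j\le k}w_jg_j$.

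Let $t_0=0$ and $t_{k+1}=t_k+w_k$. Put $G_t=g_k$ for $t_k\le t<t_{k+1}$, and
\[
S_t=\int_0^tG_s\,ds,\qquad q_t=\one\{S_t<1\}.
\]
We shall follow the four numbers
\[
x_t=T_\rho(G_t),\quad u_t=\tau(q_tG_t),\quad z_t=\tau\big((q_tG_tq_t)^2\big),\quad M_t=\tau\big((I-S_t)_+G_t\big).
\]
On each arc of $\D_K$ and each interval $[t_k,t_{k+1}]$, the function $\det(I-S_t)$ is a non-zero polynomial in $t$. Apart from finitely many $t$, the functions $s\wedge1$ and $\chi(s)=(1-s)_+$ are therefore smooth near the spectrum of $S_t$, and $G_t$ is locally constant. For these $t$ we have $\frac d{dt}\tau(S_t\wedge1)=u_t$. Consequently \eqref{eq:dual} equals
\begin{equation}\label{eq:integral}
\int_0^{t_{K+1}}\big(u_t-x_t-\psi(x_t)\big)\,dt .
\end{equation}

Next we differentiate $M_t$. Let $s_i$ be the eigenvalues of $S_t$, and let $G_{ij}$ be the entries of $G_t$ in a corresponding orthonormal eigenbasis. By the Daleckii--Krein formula \citep[Theorem V.3.3]{Bh97}, the derivative of $\chi(S_t)$ has entries $\chi[s_i,s_j]\,G_{ij}$, where $\chi[s,s']$ is the divided difference and $\chi[s,s]=\chi'(s)$. All divided differences of $\chi$ are non-positive, and they equal $-1$ if both arguments are below one. Hence
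\[
\frac d{dt}\tr(\chi(S_t)G_t)=\sum_{i,j}\chi[s_i,s_j]\,|G_{ij}|^2\le-\tr\big((q_tG_tq_t)^2\big),
\]
and so $M_t'\le-z_t$. The function $M$ is continuous also at the points $t_{k+1}$, $k<K$, because $S_{t_{k+1}}$ is a $\D_k$-step function and $[g_{k+1}]_k=g_k$. Thus $M$ decreases continuously from $M_0=1$. Since $0\le(I-S_t)_+\le q_t$, we have moreover $0\le M_t\le u_t$.

For $c>0$, the inequality $(s-c)_+\le s^2/(4c)$ and \eqref{eq:compress} give
\[
u_t=\tau(q_tG_tq_t)\le\tau(G_t\wedge c)+\frac{z_t}{4c}\le x_t+c\rho+\frac{z_t}{4c}.
\]
Optimizing over $c$, we get $u_t\le x_t+\gamma_t$ with $\gamma_t=\sqrt{\rho z_t}$. It follows that $x_t\ge M_t-\gamma_t$, and hence $\psi(x_t)\ge\psi(M_t)-L\gamma_t$. The integrand in \eqref{eq:integral} is therefore at most
\[
(1+L)\gamma_t-\psi(M_t)\le\frac{(1+L)^2\gamma_t^2}{4\psi(M_t)}\le\frac{(1+L)^2\rho}{4}\cdot\frac{-M_t'}{\psi(M_t)} .
\]
The integral of the right hand side is at most $d_0$.
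\end{proof}

\subsection{Harmonic principal components without dependence conditions}

We apply Theorem \ref{thm:mart} to the periodogram. Two further ingredients are needed. The contraction $Y$ has to be turned into a projection, which we do by a rapid oscillation in $\omega$. Such an oscillation averages out only against a density, so we treat the singular part separately, by the stopping construction of \citet{Cu71}.

\begin{theorem}[Oracle inequality]\label{thm:upper}
For every $d>d_0$ there is a projection-valued procedure $\hat\Pi_n$ of dimension $d$ such that, for every $X\in\Erg$,
\[
\limsup_{n\to\infty}R_X(\hat\Pi_n)\le e_\rho(X)+\psi\big(e_\rho(X)\big)\qquad\text{almost surely.}
\]
\end{theorem}

\begin{proof}
\emph{The procedure.} Draw the origin $\omega_0$ once, uniformly on $\T$. Let $K=\lceil\log_2n\rceil$ and $\hat g_k=[\hat\Fm_n]_k$ for $k\le K$. If all observations vanish, we use the zero filter. Otherwise Theorem \ref{thm:mart} applies on the span of $X_1,\dots,X_n$. We choose a $\D_K$-step function $Y$ with finite rank values such that
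\[
0\le Y\le I,\qquad\tau(Y)\le d_0,\qquad\tau((I-Y)\hat g_k)<\phi(T_\rho(\hat g_k))+\frac1n\quad(k\le K).
\]
To make the choice measurable, we take the first suitable element of a fixed sequence of $2^K$-tuples of finite rank operators that satisfy the first two conditions, dense among all such tuples.

Let $\zeta(\omega)$ be the fractional part of $2^K(\omega-\omega_0)/2\pi$, and put $\Pi'_\omega=\one\{Y_\omega>\zeta(\omega)\}$. Since $\int_0^1\one\{Y>s\}\,ds=Y$, we have $[\Pi']_K=Y$. In particular $\dim\Pi'\le d_0$.

Fix $\Lambda\ge\max\{1/\rho,\,1/(d-d_0)\}$. Starting from $q_{-1}=I$, define
\[
p_k=\one\{q_{k-1}\hat g_kq_{k-1}>\Lambda\},\qquad q_k=q_{k-1}-p_k,\qquad k=0,\dots,K.
\]
The $q_k$ are decreasing projections, $q_k$ is a $\D_k$-step function, and $q_k\hat g_kq_k\le\Lambda I$. Furthermore $\Lambda\tau(p_k)\le\tau(p_k\hat g_k)=\tau(p_k\hat g_K)$. Summing over $k$ gives $\dim(I-q_K)\le1/\Lambda$. Hence
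\[
\hat\Pi_n=\Pi'\vee(I-q_K)
\]
is a procedure of dimension $d$.

\emph{The error.} Fix $k\le K$ and write $g_k=[\Fm]_k=[f]_k+s_k$, where $s_k=[\Sm]_k\ge0$. Let
\[
\eps_{n,k}=\|\hat g_k-g_k\|_1+\|[f]_k-f\|_1+\tau(s_k\wedge\Lambda).
\]
By \eqref{eq:Tsub} and \eqref{eq:eT}, we have $T_\rho(\hat g_k)\le e_\rho(X)+\eps_{n,k}$. We now bound the two terms in \eqref{eq:range}. Since $[\Pi']_K=Y$ and $[f]_k\le g_k$,
\[
\tau((I-\hat\Pi_n)f)\le\tau((I-Y)[f]_k)+\|[f]_k-f\|_1\le\tau((I-Y)\hat g_k)+\eps_{n,k}.
\]
Since $I-\hat\Pi_n\le q_k$ at every frequency,
\[
\int\tr((I-\hat\Pi_n)\,d\Sm)\le\tau(q_ks_k)=\tau\big((q_ks_kq_k)\wedge\Lambda\big)+\tau\big((q_ks_kq_k-\Lambda)_+\big).
\]
The first term on the right is at most $\tau(s_k\wedge\Lambda)$ by \eqref{eq:compress}. The second is at most $\|g_k-\hat g_k\|_1$, because $q_ks_kq_k\le\Lambda I+q_k(g_k-\hat g_k)q_k$. As $\phi$ is non-decreasing and $(1+L)$-Lipschitz, we arrive at
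\begin{equation}\label{eq:finite}
R_X(\hat\Pi_n)\le\phi(e_\rho(X))+(3+L)\min_{k\le K}\eps_{n,k}+\frac1n .
\end{equation}

\emph{The limit.} Almost surely, no endpoint of any $\D_k$ is an atom of $\mu$. By Lemma \ref{lem:arcs}, $\|\hat g_k-g_k\|_1\to0$ as $n\to\infty$ for each fixed $k$. As $k\to\infty$, martingale convergence gives $\|[f]_k-f\|_1\to0$, and $\tr s_k\to0$ $\lambda$-almost everywhere because $\Sm$ is singular. For a constant projection $B$ of finite rank, \eqref{eq:var} yields
\[
\tau(s_k\wedge\Lambda)\le\int\min\{\tr s_k,\ \Lambda\rank B\}\,d\lambda+\tr\big((I-B)\Sm(\T)\big).
\]
The integral tends to zero by dominated convergence, and the last term is arbitrarily small for suitable $B$. Thus $\min_{k\le K}\eps_{n,k}\to0$ almost surely.
\end{proof}

\begin{remark}[Form of the solution]
Minimizing $\tau(Y)$ under \eqref{eq:mart} is a semidefinite program. Its constraints are strictly satisfied by $Y=I$, so the concave function \eqref{eq:dual} has a maximizer $w$. For the periodogram martingale, every minimizer $Y$ lies between $\one\{\hat S>1\}$ and $\one\{\hat S\ge1\}$, where $\hat S=\sum_kw_k\hat g_k$. Apart from ties and the correction for the singular part, the method therefore amounts to a harmonic principal component analysis of a data-dependent combination of smoothed periodograms of all dyadic bandwidths. By \eqref{eq:finite}, the remainder at each sample size is governed by the best of these bandwidths.
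\end{remark}

Sometimes the same number of components is wanted at all frequencies. A simpler method is then available. We shall see that its minimax excess is within a factor of two of the optimum.

\begin{proposition}\label{prop:fixed}
Let $p\in\N$ and $0<y_1<\dots<y_r\le1$. There is a projection-valued procedure with rank at most $rp$ at every frequency such that, for every $X\in\Erg$ and every $j$ with $\bar e_p(X)<y_j$, we have $\limsup_nR_X(\hat\Pi_n)\le y_j$ almost surely.
\end{proposition}

\begin{proof}
We keep the notation of the previous proof. Let $k_j$ be the least $k\le K$ for which some projection-valued $\D_k$-step function $\Pi^j$ of rank at most $p$ satisfies $\tau((I-\Pi^j)\hat g_k)<y_j$. Select $\Pi^j$ from a fixed dense sequence, and put $\Pi^j=0$ if there is no such $k$. Let $\hat\Pi_n=\Pi^1\vee\dots\vee\Pi^r$.

Write $t_p(G)=\min_{\rank B\le p}\tr((I-B)G)$, the minimum being over projections. The step functions $\Phi_k$ with values $\Fm(U)/\mu(U)$, $U\in\D_k$, converge to $\Phi$ in $L^1(\mu;S_1)$. Since $t_p$ is homogeneous and Lipschitz, \eqref{eq:range} gives
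\[
\int t_p(g_k)\,d\lambda=\int t_p(\Phi_k)\,d\mu\longrightarrow\int t_p(\Phi)\,d\mu\le\bar e_p(X).
\]
If $\bar e_p(X)<y_j$, the left hand side is below $y_j$ for some $k=k^*$. By Lemma \ref{lem:arcs}, almost surely $k_j\le k^*$ for large $n$, and then
\[
R_X(\hat\Pi_n)\le\tau((I-\Pi^j)g_{k_j})\le y_j+\max_{k\le k^*}\|\hat g_k-g_k\|_1=y_j+o(1).\qedhere
\]
\end{proof}

\section{The minimax error}\label{sec:lower}

Let $\Mix\subset\Erg$ consist of the series that take values in the unit sphere of a finite dimensional subspace, are mixing of all orders in the sense of ergodic theory, and satisfy the short-memory condition $\sum_h\|\C_h\|_{S_1}<\infty$. Such series have a continuous spectral density. All our lower bounds hold within $\Mix$.

\subsection{A reduction to deterministic densities}

The idea is that a long stretch of a mixing series can exhibit a fine spectral structure that the series does not possess. A procedure that works for all series must then serve the true spectrum and the apparent one with the same filter.

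Let $H_0\subset H$ have a finite orthonormal basis $(e_i)$, and let $f_0=\sum_i\sigma_i^2\,e_i\otimes e_i$, where $\sigma_i>0$ and $\sum_i\sigma_i^2=1$. A \emph{mask} is a bounded Borel function $h$ on $\T$ whose values are non-negative diagonal operators on $H_0$, with $\int h\,d\lambda=I$. Fix masks $h_1,\dots,h_N$ and $Q\in\N$. A \emph{path} is a sequence $v=(m_l,\theta_l)_{l\le N}$ in $\N\times\T$ with $m_{l+1}\ge Qm_l$. It defines the functions
\[
f_k^v(\omega)=f_0\prod_{l=1}^kh_l(m_l\omega+\theta_l),\qquad k=0,\dots,N .
\]

\begin{proposition}\label{prop:transfer}
Consider a procedure of dimension $d$ and numbers $\eps>0$ and $b_0,\dots,b_N$. Suppose that for every path $v$ and every $k$,
\[
\Risk(X)<b_k\quad\text{for all $H_0$-valued }X\in\Mix\text{ with }\|f_X-f_k^v\|_1<\eps .
\]
For $k=N$, this need only be assumed for geometrically $\beta$-mixing $X$. Then there are a random path $v$ and a random projection-valued filter $\Pi$ with $\tau(\Pi)\le d$ such that
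\[
\E\,\tau((I-\Pi)f_k^v)\le b_k+2\eps,\qquad k=0,\dots,N .
\]
\end{proposition}

The proof is given in the Appendix. In the applications, $V_1,\dots,V_Q$ is a partition of $\T$ into equal arcs.

\subsection{Optimality of the oracle inequality}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $p\in\N$, let $\psi:[0,1]\to[0,\infty)$ be continuous and non-decreasing, and let $1=x_0>x_1>\dots>x_N=0$. Assume that
\begin{equation}\label{eq:lower}
d<p\sum_{k=1}^N\Big(1-\frac{\psi(x_k)}{x_{k-1}-x_k}\Big).
\end{equation}
Then for every procedure of dimension $d$ there is an $X\in\Mix$ with
\[
\Risk(X)>\bar e_p(X)+\psi(\bar e_p(X)).
\]
If $\psi>0$ and $J=\int_0^1dx/\psi(x)$, points that satisfy \eqref{eq:lower} exist whenever $d<\frac p2\lfloor J/2\rfloor$.
\end{theorem}

\begin{proof}
Put $a_k=x_{k-1}-x_k$ and $\phi(x)=x+\psi(x)$. Suppose that $\Risk(X)\le\phi(\bar e_p(X))$ on $\Mix$. Take mutually orthogonal coordinate projections $B_{kj}$ of rank $p$, for $1\le k\le N$ and $1\le j\le Q$. Let $H_0$ be the sum of their ranges, $B_k=\sum_jB_{kj}$ and $B_0=0$. We use
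\[
f_0=\sum_{k=1}^N\frac{a_k}{pQ}B_k,\qquad
h_k=Q\sum_{j=1}^Q\one_{V_j}B_{kj}+Q\one_{V_1}B_{k-1}+\sum_{l\ne k-1,k}B_l .
\]
The $k$th mask concentrates group $k$ on $p$ coordinates at each frequency, and it confines group $k-1$ to a small set of frequencies. Given a path $v$, let $W_k(\omega)=B_{kj}$ if $m_k\omega+\theta_k\in V_j$, and let $U_l=\{\omega:m_{l+1}\omega+\theta_{l+1}\in V_1\}$. Then, for $k\ge1$,
\begin{equation}\label{eq:ideal}
f_k^v=\sum_{l<k}\frac{Qa_l}{p}\one_{U_l}W_l+\frac{a_k}pW_k+\sum_{l>k}\frac{a_l}{pQ}B_l .
\end{equation}
The last sum has trace $x_k$ and operator norm at most $1/(pQ)$.

We first bound the benchmark. We have $\lambda(U_l)=1/Q$. For $l'<l$, the set $U_{l'}$ consists of $m_{l'+1}$ arcs, and an arc of measure $s$ meets $U_l$ in measure at most $(s+1/m_{l+1})/Q$. Hence $\lambda(U_{l'}\cap U_l)\le2/Q^2$. Consider the filter of rank $p$ that equals $W_l(\omega)$, where $l<k$ is the least index with $\omega\in U_l$, and equals $W_k(\omega)$ if there is no such index. By \eqref{eq:ideal}, its error for $f_k^v$ is at most $x_k+2N/Q$. Thus $\|f_X-f_k^v\|_1<\eps$ implies $\bar e_p(X)\le x_k+2N/Q+\eps$.

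Let $\eta>0$. If $Q$ is large and $\eps$ is small, Proposition \ref{prop:transfer} therefore applies with $b_0=2$ and $b_k=\phi(x_k)+\eta$ for $k\ge1$. We may assume $2\eps+d/(pQ)\le\eta$. Let $(v,\Pi)$ be the resulting pair and put $y_k=\E\,\tau(\Pi W_k)/p$. The $W_k$ are mutually orthogonal, so $\sum_ky_k\le d/p$. Dropping the first sum in \eqref{eq:ideal}, we obtain
\[
a_k(1-y_k)+x_k-\frac d{pQ}\le\E\,\tau((I-\Pi)f_k^v)\le x_k+\psi(x_k)+\eta+2\eps .
\]
Hence $y_k\ge1-(\psi(x_k)+2\eta)/a_k$. Summing over $k$ and letting $\eta\to0$ contradicts \eqref{eq:lower}.

For the last assertion, let $z_0=0$ and $z_{j+1}=z_j+2\psi(z_j)$, and let $N$ be the last index with $z_N\le1$. The integral of $1/\psi$ is at most $2$ over each $[z_j,z_{j+1}]$, $j<N$, and less than $2$ over $[z_N,1]$. Thus $N\ge\lfloor J/2\rfloor$. With $x_0=1$ and $x_k=z_{N-k}$ for $k\ge1$, every term of the sum in \eqref{eq:lower} is at least $1/2$.
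\end{proof}

For constant $\psi$, the two theorems determine the minimax excess
\[
\Delta(p,d)=\inf\ \sup_{X\in\Erg}\big\{\Risk(X)-e_p(X)\big\},
\]
where the infimum runs over all procedures of dimension $d$.

\begin{corollary}[Exact minimax excess]\label{cor:exact}
Let $p\in\N$ and $r>0$. Then
\[
\max_{N\in\N}\frac{N-r}{N^2}\le\Delta(p,rp)\le\frac1{4r}.
\]
In particular, $\Delta(p,rp)=1/(4r)$ if $2r\in\N$. The same holds with $\Mix$ in place of $\Erg$, with $\bar e_p$ in place of $e_p$, or with both.

If $r\in\N$ and the procedures must have rank at most $rp$ at every frequency, the minimax excess over $\bar e_p$ on $\Erg$ lies between $1/(4r)$ and $1/(2r)$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem \ref{thm:upper} with $\psi\equiv c>1/(4r)$, and use Fatou's lemma. For the lower bound, apply Theorem \ref{thm:lower} with $x_k=1-k/N$ and $\psi\equiv c$, where $0\le c<(N-r)/N^2$. The choice $N=2r$ gives equality. Since $e_p\le\bar e_p$ and $\Mix\subset\Erg$, these two bounds cover all variants.

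For fixed rank, apply Proposition \ref{prop:fixed} with $y_j=(j-1+\xi)/r$, where $\xi$ is uniform on $(0,1)$. Almost surely, the upper limit of the error is at most the least point of $(\Z+\xi)/r$ above $\bar e_p(X)$. This point has mean $\bar e_p(X)+1/(2r)$.
\end{proof}

We have not determined the exact constant for procedures of fixed rank, nor for $2r\notin\N$.

\begin{remark}[Relative errors]
Let $p\in\N$ and $\psi(x)=\delta x+\eta$ with $\delta,\eta>0$. Then $J=\delta^{-1}\log(1+\delta/\eta)$. The bound $\Risk(X)\le(1+\delta)e_p(X)+\eta$ can be guaranteed on $\Erg$ in every dimension above $(1+\delta)^2pJ/4$, and in none below $pJ/4-p/2$. Letting $\eta\to0$, we see that no finite dimension suffices for a purely multiplicative bound.
\end{remark}

For smooth curves one expects $e_\rho(X)$ to decay like a power of $\rho$. Let $\Erg_\alpha$ consist of the $X\in\Erg$ with $e_\rho(X)\le\rho^{-\alpha}$ for all $\rho\ge1$. With the spectrum known, the error in dimension $d$ is then at most $d^{-\alpha}$.

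\begin{corollary}[Polynomial decay]\label{cor:rate}
Let $0<\alpha_1<\alpha_2$. There are constants $0<c<C<\infty$ such that, for all large $d$,
\[
c\le\inf\ \sup_{\alpha_1\le\alpha\le\alpha_2}\ \sup_{X\in\Erg_\alpha}\Big(\frac d{\log d}\Big)^{\alpha}\Risk(X)\le C,
\]
where the infimum runs over all procedures of dimension $d$.
\end{corollary}

\begin{proof}
Take $\psi(x)=x+d^{-\alpha_2}$, so that $L=1$ and $J=\log(1+d^{\alpha_2})$, and let $\rho=d/(2J)$. Theorem \ref{thm:upper} gives $\Risk(X)\le2\rho^{-\alpha}+d^{-\alpha_2}$ on $\Erg_\alpha$. This proves the upper bound.

For the lower bound, put
\[
p=\Big\lceil\frac{3d}{(\alpha_2-\alpha_1)\log d}\Big\rceil,\qquad c_0=\frac12\min_{j\in\N\cup\{0\}}2^j(j+2)^{-\alpha_2},
\]
and define $\alpha(k)$ by $2^{-k}=c_0p^{-\alpha(k)}$. The set $\mathcal K$ of $k\in\N$ with $\alpha(k)\in[\alpha_1,\alpha_2]$ has at least $(\alpha_2-\alpha_1)\log_2p-1$ elements, so $p|\mathcal K|/3>d$ for large $d$. Take $N>\max\mathcal K$, $Q=Np$, and mutually orthogonal coordinate projections $B_0,\dots,B_N$ of rank $p$ whose ranges span $H_0$. Let
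\[
f_0=\frac1p\Big(\sum_{l<N}2^{-l-1}B_l+2^{-N}B_N\Big),\qquad h_k=Q\one_{V_1}B_{k-1}+(I-B_{k-1}).
\]
In $f_k^v$, each group $l<k$ is supported on a set of measure $1/Q$. Keeping all of them costs dimension at most one. Given $\rho\ge1$, we can also keep the next $j=\lfloor(\rho-1)/p\rfloor$ groups, or all groups if fewer remain. For $k\in\mathcal K$, the error is at most $2^{-k-j}\le\frac12\rho^{-\alpha(k)}$, because $\rho\le(j+2)p$. An $H_0$-valued series has $e_\rho=0$ for $\rho\ge(N+1)p$. For small $\eps$, every $H_0$-valued $X\in\Mix$ with $\|f_X-f_k^v\|_1<\eps$ thus belongs to $\Erg_{\alpha(k)}$.

Suppose that $\Risk<2^{-k-2}$ on $\Erg_{\alpha(k)}$ for all $k\in\mathcal K$. Apply Proposition \ref{prop:transfer} with $b_k=2^{-k-2}$ for $k\in\mathcal K$ and $b_k=2$ otherwise. It gives
\[
2^{-k-1}\big(1-\E\,\tau(\Pi B_k)/p\big)\le2^{-k-2}+2\eps,\qquad k\in\mathcal K .
\]
For small $\eps$ this implies $\E\,\tau(\Pi B_k)\ge p/3$, and so $d\ge p|\mathcal K|/3$, a contradiction. Hence $\Risk(X)\ge c_0p^{-\alpha}/4$ for some $\alpha\in[\alpha_1,\alpha_2]$ and some $X\in\Erg_\alpha$.
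\end{proof}

\subsection{The plug-in method}

The usual procedure projects onto the $d$ leading eigenfunctions of a lag-window estimator. A geometrically $\beta$-mixing series in $\Mix$ has summable cumulants, so the standard lag-window estimators converge to its spectral density in integrated mean square \citep{Br81}. The excess of the plug-in filter over $\bar e_d(X)$ is at most twice the $\|\cdot\|_1$-error of the estimator. The following result therefore applies to it.

\begin{proposition}\label{prop:plugin}
Let $d\in\N$. Suppose that a procedure of dimension $d$ satisfies $\Risk(X)\le\bar e_d(X)$ for all geometrically $\beta$-mixing $X\in\Mix$. Then for every $\eta\in(0,1/2)$ there is an $X\in\Mix$ with
\[
\bar e_1(X)<2\eta\qquad\text{and}\qquad\Risk(X)\ge1-2\eta .
\]
\end{proposition}

\begin{proof}
Let $B$ and $B'$ be mutually orthogonal coordinate projections of ranks $1$ and $d$. Take $N=1$ and
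\[
f_0=(1-\eta)B+\frac\eta dB',\qquad h_1=Q\one_{V_1}B+B' .
\]
Let $\eps<\eta$. If $\|f_X-f_0\|_1<\eps$, then $\bar e_1(X)<2\eta$. If $\|f_X-f_1^v\|_1<\eps$, then $\bar e_d(X)\le\eta/(dQ)+\eps$: use $B'$, and exchange one of its coordinates for $B$ where $Bf_1^v\ne0$. If the assertion is false, Proposition \ref{prop:transfer} applies with $b_0=1-2\eta$ and $b_1=\eta/(dQ)+2\eps$. Since $\tau(\Pi B)+\tau(\Pi B')\le d$,
\[
\frac\eta d\,\E\,\tau(\Pi B)\le\frac\eta d\,\E\,\tau((I-\Pi)B')\le\E\,\tau((I-\Pi)f_1^v)\le\frac{\eta}{dQ}+4\eps .
\]
Therefore
\[
1-2\eta+2\eps\ge\E\,\tau((I-\Pi)f_0)\ge(1-\eta)\Big(1-\frac1Q-\frac{4\eps d}\eta\Big),
\]
which fails for large $Q$ and small $\eps$.
\end{proof}

\begin{remark}[Combining the two methods]
The join of two projection-valued filters has no larger error than either of them. If we join the plug-in filter of rank $p$ with the procedure of Theorem \ref{thm:upper}, we keep the asymptotic bound $\bar e_p(X)$ whenever the classical theory applies, and we keep the oracle inequality on all of $\Erg$. This costs at most $p$ further dimensions.
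\end{remark}

\appendix
\section{Construction of the least favourable series}

We prove Proposition \ref{prop:transfer} by a category argument. It uses the classical fact that mixtures of stationary laws can be approximated by ergodic laws \citep{Pa61}. To stay within the mixing laws, we use a topology modelled on that of \citet{Ti07}.

\subsection{A complete space of mixing laws}

Consider series $X_t=\sum_i\sigma_i\xi_{t,i}e_i$ with $|\xi_{t,i}|=1$. Let $\mathcal P$ be the convex set of their stationary laws that have summable autocovariances and are invariant under $(X_t)\mapsto(UX_t)$ for every diagonal unitary $U$. By this invariance, the mean is zero, and the autocovariances $\C_h^P$ and the spectral density $f_P$ are diagonal. Let $P_S$ be the marginal of $P$ on $S\subset\Z$. With $\|\cdot\|$ denoting the total variation distance, put
\[
\delta_0(P,P')=\sum_h\|\C_h^P-\C_h^{P'}\|_{S_1},\qquad
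\delta_s(P,P')=\sup_{|S|\le s}\|P_S-P'_S\|\quad(s\in\N).
\]
These pseudometrics make $\mathcal P$ completely metrizable. Indeed, along a Cauchy sequence the marginals converge uniformly over $|S|\le s$ to a consistent family, and the autocovariances converge in $\ell^1$ to those of the limit law. Finite averaging is continuous in this topology, and $\|f_P-f_{P'}\|_1\le\delta_0(P,P')$. Define
\[
\beta_{P,s}(l)=\sup\big\{\|P_{S\cup S'}-P_S\otimes P_{S'}\|:\ |S|+|S'|\le s,\ \min S'-\max S\ge l\big\}.
\]
Let $\mathcal M$ be the set of $P\in\mathcal P$ such that $\beta_{P,s}(l)\to0$ as $l\to\infty$ for every $s$. It is closed, because $|\beta_{P,s}(l)-\beta_{P',s}(l)|\le3\delta_s(P,P')$. If a set $S$ with $|S|\le s$ is split into consecutive pieces $S_j$ at gaps of length at least $l$, then
\begin{equation}\label{eq:split}
\Big\|P_S-\bigotimes_jP_{S_j}\Big\|\le s\,\beta_{P,s}(l).
\end{equation}
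Applied to cylinder sets, this shows that the laws in $\mathcal M$ are mixing of all orders. The corresponding series thus belong to $\Mix$.

For $P\in\mathcal P$ and $0<\kappa<1$, we define a law $P^\kappa$ as follows. Cut each bond $(t,t+1)$ independently with probability $\kappa$, and fill the resulting segments with independent samples from $P$. Then $P^\kappa$ has autocovariances $(1-\kappa)^{|h|}\C_h^P$. Its $\beta$-mixing coefficient at lag $l$ is at most $(1-\kappa)^l$, the probability that $l$ given bonds remain intact. In particular $P^\kappa\in\mathcal M$. The marginal $P^\kappa_S$ is the average of $\bigotimes_jP_{S_j}$ over the random splitting of $S$ by the cuts. From this and \eqref{eq:split} we obtain
\begin{gather}
\delta_0(P^\kappa,P'^\kappa)\le\delta_0(P,P'),\qquad\delta_s(P^\kappa,P'^\kappa)\le s\,\delta_s(P,P'),\label{eq:k1}\\
\lim_{\kappa\to0}\delta_0(P^\kappa,P)=0,\qquad\|P^\kappa_S-P_S\|\le\kappa\operatorname{diam}S,\label{eq:k2}\\
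\delta_s(P^\kappa,P)\le s\kappa l+s\,\beta_{P,s}(l)\qquad(l\in\N).\label{eq:k3}
\end{gather}
In \eqref{eq:k3}, the first term bounds the probability that a gap of $S$ shorter than $l$ is cut. For $P\in\mathcal M$ it follows that $P^\kappa\to P$ in $\mathcal P$ as $\kappa\to0$.

\subsection{From mixing laws to mixtures}

Given a procedure, let $\hat\Pi_n$ be the projection onto the range of $\hat A_n$, and put
\[
\Risk_n(P)=\E_P\,\tau((I-\hat\Pi_n)f_P),\qquad P\in\mathcal P .
\]
By \eqref{eq:range}, $\limsup_n\Risk_n(P)\le\Risk(X)$ if $X$ has law $P\in\mathcal M$. Since the integrand lies in $[0,1]$,
\begin{equation}\label{eq:cont}
|\Risk_n(P)-\Risk_n(P')|\le\|P_{\{1,\dots,n\}}-P'_{\{1,\dots,n\}}\|+\delta_0(P,P').
\end{equation}
Let $\mathcal O_b$ be the interior of $\{P:\limsup_n\Risk_n(P)\le b\}$ in $\mathcal P$. We stress that $\mathcal P$ contains non-ergodic laws.

\begin{lemma}\label{lem:baire}
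Let $\mathcal U$ be relatively open in $\mathcal M$, and suppose that $\limsup_n\Risk_n<b$ on $\mathcal U$. Then $\mathcal O_b\cap\mathcal U$ is dense in $\mathcal U$.
\end{lemma}

\begin{proof}
The sets $\mathcal U_{j}=\{P\in\mathcal U:\Risk_n(P)\le b\text{ for all }n\ge j\}$ are relatively closed by \eqref{eq:cont}, and they cover $\mathcal U$. By Baire's theorem, the union of their relative interiors is dense in $\mathcal U$. Let $P$ be a point of this union. There are $j$, $s$ and $\eta>0$ such that $\mathcal U_j$ contains every $P'\in\mathcal M$ with $(\delta_0+\delta_s)(P',P)<\eta$.

Now let $P'\in\mathcal P$ satisfy $(\delta_0+\delta_s)(P',P)<\eta/(2s)$. By \eqref{eq:k1} and the convergence $P^\kappa\to P$, we have $P'^\kappa\in\mathcal U_j$ for small $\kappa$. Fix $n\ge j$ and let $\kappa\to0$. Then \eqref{eq:k2} and \eqref{eq:cont} give $\Risk_n(P')\le b$. Hence $P\in\mathcal O_b$.
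\end{proof}

The next lemma shows that every law in $\mathcal M$ is close to a mixture whose components have a prescribed fine spectral structure.

\begin{lemma}\label{lem:refine}
Let $P\in\mathcal M$, let $\mathcal W$ be a neighbourhood of $P$ in $\mathcal P$, let $h$ be a mask, and let $\eta>0$ and $m_*\in\N$. There are finitely many geometrically $\beta$-mixing laws $P_j\in\mathcal M$ whose average lies in $\mathcal W$, and pairs $(m_j,\theta_j)\in\N\times\T$ with $m_j\ge m_*$, such that
\[
\|f_{P_j}-f_P\,h(m_j\,\cdot+\theta_j)\|_1<\eta\qquad\text{for all }j.
\]
\end{lemma}

\begin{proof}
Since $f_P$ is bounded, we may replace $h$ by a Fej\'er mean of high order. We thus assume that its diagonal entries $h^i$ are trigonometric polynomials of degree less than $D$. The phase $\theta$ will range over the $D$ multiples of $2\pi/D$ in $\T$. The average of $h(\cdot+\theta)$ over these phases is $I$.

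Let $X$ have law $P$. Independently of $X$, draw $\nu_i\in\T$ with density $h^i(\cdot+\theta)$, and put $U=\operatorname{diag}(e^{\im\nu_i})$. For $m\in\N$ define
\[
\tilde X_{am+t}=U^aX_t,\qquad a\in\Z,\quad0\le t<m .
\]
By the invariance of $P$, the law of $\tilde X$ is unchanged by a shift of length $m$. After an independent shift that is uniform on $\{0,\dots,m-1\}$, we obtain a stationary law $\tilde P_{m,\theta}$. Its autocovariance at lag $n$ is
\[
\sum_{|a|<D}\E(U^a)\Big(1-\frac{|n-am|}m\Big)_+\C^P_{n-am}.
\]
Hence $\tilde P_{m,\theta}\in\mathcal P$, and its spectral density is $h(m\omega+\theta)$ times the $m$th Fej\'er mean of $f_P$.

Put $P_{m,\theta}=\tilde P_{m,\theta}^{\,\kappa}$ with $\kappa=m^{-2}$. The autocovariances of $\tilde P_{m,\theta}$ vanish beyond lag $Dm$, and their trace norms sum to at most $2D\sum_n\|\C_n^P\|_{S_1}$. Therefore $\delta_0(P_{m,\theta},\tilde P_{m,\theta})=O(1/m)$. As $m\to\infty$, it follows that
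\[
\|f_{P_{m,\theta}}-f_P\,h(m\,\cdot+\theta)\|_1\to0,\qquad
\delta_0\Big(\frac1D\sum_\theta P_{m,\theta},\,P\Big)\to0 .
\]

It remains to control $\delta_s$ for a given $s$. Call a set $S$ with $|S|\le s$ \emph{good for $m$} if no gap between consecutive elements has length in $(\sqrt m,m^3)$. Split such a set at the gaps of length at least $m^3$. The pieces $S_j$ have diameter at most $s\sqrt m$. Conditionally on a shift that places $S_j$ inside one block of length $m$, the marginal of $\tilde P_{m,\theta}$ on $S_j$ is $P_{S_j}$, by stationarity and invariance of $P$. Together with \eqref{eq:k2}, this gives
\[
\|(P_{m,\theta})_{S_j}-P_{S_j}\|\le s\sqrt m\,(m^{-1}+m^{-2}).
\]
Applying \eqref{eq:split} to both laws, we find for every good $S$
\[
\|(P_{m,\theta})_S-P_S\|\le2s^2m^{-1/2}+se^{-m}+s\,\beta_{P,s}(m^3),
\]
which tends to zero as $m\to\infty$.

Finally, choose $\ell$ large values of $m$ for which the intervals $(\sqrt m,m^3)$ are disjoint. Let $\bar P$ be the average of $P_{m,\theta}$ over these values and over $\theta$. Each $S$ is good for all but at most $s$ of the chosen values. Hence $(\delta_0+\delta_s)(\bar P,P)\le s/\ell+o(1)$ as the least value tends to infinity. Thus $\bar P\in\mathcal W$ for a suitable choice.
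\end{proof}

\subsection{Proof of Proposition \ref{prop:transfer}}

Let $\Gamma\ge1$ bound the operator norms of the masks, and put $\eps_k=\eps(2\Gamma)^{k-N}$. The function $f_k^v$ depends only on the first $k$ entries of $v$, and we use the same notation for initial segments of paths.

We consider finite rooted trees whose nodes are labelled by initial segments. The label of a child extends that of its parent by one entry, and the leaves are labelled by full paths. Such a tree is \emph{admissible} if each node carries a law $P'\in\mathcal P$ with two properties. First, the law of an inner node is the average of the laws of its children. Second, if the label $v$ has length $k$, then
\begin{equation}\label{eq:adm}
\limsup_{n\to\infty}\Risk_n(P')\le b_k,\qquad\|f_{P'}-f_k^v\|_1<\eps_k .
\end{equation}

We prove the following by backward induction on $k$. \emph{Let $v$ have length $k$, and let $P\in\mathcal M$ satisfy $\|f_P-f_k^v\|_1<\eps_k$. If $k=N$, assume also that $P$ is geometrically $\beta$-mixing. Then every open neighbourhood $\mathcal W$ of $P$ contains the root law of an admissible tree with root label $v$.}

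For $k=N$, the single node carrying $P$ is admissible by hypothesis. Let $k<N$. Consider the open set
\[
\mathcal W'=\mathcal W\cap\mathcal O_{b_k}\cap\{P':\|f_{P'}-f_k^v\|_1<\eps_k\},
\]
all of whose elements satisfy \eqref{eq:adm}. By the hypothesis and Lemma \ref{lem:baire}, it contains a law $P'\in\mathcal M$. Apply Lemma \ref{lem:refine} to $P'$, $\mathcal W'$ and $h_{k+1}$, with $\eta=\eps_k$ and $m_*=Qm_k$, where $m_0=1$. We obtain geometrically $\beta$-mixing laws $P_j\in\mathcal M$ with average in $\mathcal W'$, and extensions $v_j$ of $v$, such that
\[
\|f_{P_j}-f_{k+1}^{v_j}\|_1<\eps_k+\Gamma\eps_k\le\eps_{k+1}.
\]
By the induction hypothesis, each $P_j$ can be replaced by the root law of an admissible tree with root label $v_j$. We choose these laws so close to the $P_j$ that their average remains in $\mathcal W'$. Joining the trees under a new root, which carries this average, completes the induction.

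Independent, uniformly distributed $\xi_{t,i}$ give a law in $\mathcal M$ with spectral density $f_0$. There is therefore an admissible tree with empty root label. As it is finite, we can fix $n$ such that $\Risk_n(P')\le b_k+\eps$ at every node, where $k$ is the depth of the node. Descend from the root to a leaf by choosing children uniformly at random, and let $v$ be the label of the leaf. Draw $X_1,\dots,X_n$ from the law of the leaf, and put $\Pi=\hat\Pi_n$. Conditionally on the node visited at depth $k$, the function $f_k^v$ is fixed, and the sample follows the law $P'$ of that node. By \eqref{eq:adm}, the conditional expectation of $\tau((I-\Pi)f_k^v)$ is at most $\Risk_n(P')+\eps\le b_k+2\eps$. Taking expectations finishes the proof. \qed

\end{document}
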